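# A Short Proof of Asymptotic Validity for Morton's Sampling-Based Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morton showed that a sampling-based optimization algorithm, run with sample sizes of order $\log^2 k$ and stopped when its estimated gap is nonpositive, has asymptotic coverage at least $1-\alpha$. His proof combines a uniform exponential moment bound, a history-dependent central limit theorem, and a normal tail estimate. We show that the moment bound alone suffices when the distribution of the history is held fixed as the interval width shrinks, as it is in that proof. The argument takes a few lines and shows that the limiting coverage equals one. It also covers the Pereira–Pinto algorithm on a finite scenario tree with basic subproblem solutions. For general width-dependent histories the moment bound is not enough, and we recover the level $1-\alpha$ under a central limit hypothesis by Morton's own tail calculation.

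**Keywords:** Stopping Rules, Asymptotic Validity, Stochastic Programming

## 1 Introduction

Many stochastic programming algorithms replace exact bounds on the optimal value with Monte Carlo estimates. Such an algorithm may stop merely because sampling error has made its bounds cross, and every iteration gives this another chance to happen. Morton [4,5] controlled the risk by letting the sample size grow with the iteration count. His main result [4, Theorem 6] states that the resulting confidence interval for the optimality gap is asymptotically valid, even when the gap depends on the random history of the algorithm. Our comparisons are with the report [4].

Morton's proof bounds the error probability by a series of tail probabilities. It moves a limit through that series and then through an integral over histories. It then applies a conditional central limit theorem (CLT) and sums the normal tails, using a constant chosen to make the total at most $\alpha$. Bayraksan and Morton [1] carry this approach over to other gap estimators, and Park, Stockbridge, and Bayraksan [6] retain the same constant under variance reduction. We know of no simpler earlier proof of the theorem. Limiting coverage equal to one has, as we recall, been obtained for different stopping rules under convergence assumptions on the candidate solutions [2,7]. No such assumptions enter our coverage results.

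We keep Morton's union bound and his use of Markov's inequality. The new step is to retain a factor that he discards. Stopping with a true gap $\mu_k$ larger than the width $\epsilon$ requires an estimation error of at least $\mu_k$, and Morton weakens this to an error of at least $\epsilon$. But the standard error is at most $\epsilon$, so a fixed positive gap amounts to arbitrarily many standard errors as $\epsilon\downarrow0$. Markov's inequality then suffices. The CLT, the conditioning, the normal tail bound, and the special constant all drop out.

The framework and the short proof are in §2 and §2.1. In §2.2 we treat histories whose distributions change with $\epsilon$. For that reading of the theorem we give a complete proof but claim no essential simplification. Stopping tolerances and finite termination are covered in §2.3. In §3 we apply the short proof to the algorithm of Pereira and Pinto [8], and §4 is a summary.

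## 2 Stopping Rules

An algorithm for the problem $z^*=\min\{z(x):x\in\mathcal X\}$ is run with a prescribed confidence interval width $\epsilon>0$. At iteration $k$ it has a feasible point $x_k$ and a true gap $\mu_k\ge z(x_k)-z^*$. It computes an estimate $D_k$ of $\mu_k$ from a sample of size $n_k$. The gap $\mu_k$ and a scale parameter $\sigma_k>0$ are functions of the history $\mathcal H_{k-1}$, the record of the first $k-1$ iterations. All these variables are defined for every $k$, as if the algorithm never stopped, and their dependence on $\epsilon$ is suppressed. Put

$$Z_k=\frac{D_k-\mu_k}{\sigma_k/\sqrt{n_k}},\qquad a_k=(\beta+2p\ln^2k)^{1/2},$$

where $\beta\ge1$ and $p>0$ are constants. The stopping time and the sample sizes satisfy

$$T=\inf\{k\ge1:D_k\le0\},\qquad n_k\ge\left(\frac{\sigma_ka_k}{\epsilon}\right)^2. \tag{1}$$

The algorithm *stops incorrectly* on the event

$$W=\{T<\infty,\ \mu_T>\epsilon\}.$$

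As in [4] (see Remark 6 there), a run that never stops is not counted as an error. Thus the coverage $P\{\mu_T\le\epsilon\}$ means $1-P(W)$.

We assume that there are constants $\gamma>0$ and $M<\infty$, independent of $k$ and $\epsilon$, such that

$$E\,e^{-\gamma Z_k}\le M\qquad\text{and}\qquad r:=\gamma\sqrt{2p}>1. \tag{2}$$

This is one side of Morton's moment generating function hypothesis, together with his condition $p>(2\gamma^2)^{-1}$.

Morton makes two further assumptions. Given $0<\alpha<1$, he takes

$$\beta=\max\left\{2\ln\frac{\phi(p)}{\sqrt{2\pi}\,\alpha},\,1\right\},\qquad \phi(p)=\sum_{k=1}^\infty k^{-p\ln k}. \tag{3}$$

With $\Phi$ the standard normal distribution function, he also requires for each $k$ and $y$ that

$$P\{Z_k\le y\mid\mathcal H_{k-1}\}\to\Phi(y)\quad\text{as } n_k\to\infty. \tag{4}$$

His conclusion is

$$\lim_{\epsilon\downarrow0}P\{\mu_T\le\epsilon\}\ge1-\alpha. \tag{5}$$

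### 2.1 Stopping Rules: Fixed History Distributions

Morton proves (5) by letting $\epsilon\downarrow0$ under an integral against the distribution of $\mathcal H_{k-1}$. That distribution is held fixed, although this is not listed as a hypothesis. It follows that

$$\text{for each } k, \text{ the distribution of } \mu_k \text{ does not depend on } \epsilon. \tag{6}$$

Condition (6) is automatic in [4, Theorem 3], where the $\mu_k$ are constants. Example 1 below shows that it cannot simply be omitted in the history-dependent case.

**Theorem 1** *Assume (1) and (2), with any $\beta\ge1$. For every integer $K\ge1$,*

$$P(W)\le\sum_{k=1}^KP\{0<\mu_k<a_K\epsilon\}+\frac{Mr}{r-1}K^{1-r}. \tag{7}$$

*If (6) also holds, then $\lim_{\epsilon\downarrow0}P\{\mu_T\le\epsilon\}=1$.*

**Proof**

Since $\gamma a_j\ge r\ln j$, Markov's inequality gives, for all $j,k\ge1$,

$$P\{-Z_k\ge a_j\}\le Me^{-\gamma a_j}\le Mj^{-r}. \tag{8}$$

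If the algorithm stops incorrectly at iteration $k$, then $D_k\le0$ and $\mu_k>\epsilon$, so (1) gives

$$-Z_k\ \ge\ a_k\cdot\frac{\mu_k}{\epsilon}\ \ge\ \max\left\{a_k,\frac{\mu_k}{\epsilon}\right\}, \tag{9}$$

because both factors are at least one. Hence either $-Z_k\ge a_{\max\{k,K\}}$, or else $k\le K$ and $0<\mu_k<a_K\epsilon$. Summing over $k$ and using (8),

$$P(W)\le\sum_{k=1}^KP\{0<\mu_k<a_K\epsilon\}+M\sum_{k=1}^\infty\max\{k,K\}^{-r}.$$

The last series is at most $K^{1-r}+\int_K^\infty u^{-r}du$, which proves (7).

The intervals $(0,a_K\epsilon)$ decrease to the empty set as $\epsilon\downarrow0$, so under (6) the finite sum in (7) tends to zero. The other term is arbitrarily small for large $K$. ■

**Remark 1** Theorem 1 gives (5) for every $\alpha$, with Morton's sample sizes and his full range of $p$. It also shows that the limit exists, whereas the original argument bounds only the lower limit. Neither (3) nor (4) was used, and no independence between iterations is needed.

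**Remark 2** For the relative precision interval of [4, Remark 7], apply the theorem to $D_k/\sigma_k$, with gap $\mu_k/\sigma_k$ and scale parameter one. The sample-size rule becomes $n_k\ge a_k^2/\epsilon^2$, condition (6) refers to $\mu_k/\sigma_k$, and the coverage event is $\{\mu_T\le\epsilon\sigma_T\}$.

### 2.2 Stopping Rules: Width-Dependent History Distributions

An algorithm may use its earlier sample sizes, and hence $\epsilon$, in choosing later iterates. Inequality (7) still holds, but the gaps can now shrink along with $\epsilon$. The next example shows that (1)–(3), together with (4) for each fixed history, do not then imply (5).

**Example 1** Fix $p>0$, define $\beta$ by (3), and put $b=2a_2$. Let $\xi$ equal $-b$ with probability $(1+b^2)^{-1}$ and $1/b$ otherwise. Then $\xi$ has mean zero and variance one. Let $n_k=\lceil(\sigma_ka_k/\epsilon)^2\rceil$, and let $D_k$ be the average of $n_k$ variables $\mu_k+\sigma_k\xi_i$, where the $\xi_i$ are fresh independent copies of $\xi$. Take

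$$\mu_1=\sigma_1=1,\qquad \sigma_2=\frac{a_1}{a_2\sqrt{n_1}},\qquad \mu_2=b\sigma_2,$$

and $\mu_k=0$, $\sigma_k=1$ for $k\ge3$. These are functions of the history, which records $n_1$.

For each fixed history, (4) is the ordinary CLT. Hoeffding's lemma [3] states that $Ee^{tX}\le e^{t^2B^2/2}$ for all real $t$ whenever $EX=0$ and $|X|\le B$. It gives $Ee^{tZ_k}\le e^{t^2b^2/2}$ for all $t$, so (2) holds, as does its two-sided form.

As $\epsilon\downarrow0$ we have $P\{D_1>0\}\to1$ and $\mu_2/\epsilon\to2$. Moreover $n_2=1$, so $D_2\le0$ exactly when the single observation equals $-b$. Therefore $P(W)\to(1+4a_2^2)^{-1}$. Since $a_2^2=\mathcal O(\ln(1/\alpha))$, this limit exceeds $\alpha$ when $\alpha$ is small. ■

The remedy is to require normal convergence along the runs actually performed:

$$Z_k\Rightarrow N(0,1)\quad\text{as }\epsilon\downarrow0,\quad\text{for each }k. \tag{10}$$

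If (4) is read as almost sure convergence, or convergence in probability, as $\epsilon\downarrow0$, then (10) follows by taking expectations. The next theorem covers this second reading of Morton's result. The normal tail calculation in its proof is his.

**Theorem 2** *Assume (1), (2), (3), and (10). Then $\liminf_{\epsilon\downarrow0}P\{\mu_T\le\epsilon\}\ge1-\alpha$.*

**Proof**

By (8) and (9), for every $K$,

$$P(W)\le\sum_{k=1}^KP\{Z_k\le-a_k\}+M\sum_{k>K}k^{-r}.$$

By (10), the $k$th term of the finite sum tends to $\Phi(-a_k)$. Using $a_k\ge1$ and then (3),

$$\Phi(-a_k)\le\int_{a_k}^\infty\frac{ue^{-u^2/2}}{\sqrt{2\pi}}\,du=\frac{e^{-a_k^2/2}}{\sqrt{2\pi}}\le\frac{\alpha\,k^{-p\ln k}}{\phi(p)}.$$

Thus $\limsup_{\epsilon\downarrow0}P(W)\le\alpha+M\sum_{k>K}k^{-r}$. Let $K\to\infty$. ■

### 2.3 Stopping Rules: Tolerances and Finite Termination

In [4, Theorem 7] the rule (1) is modified by a fixed tolerance $\epsilon'$ with $0\le\epsilon'<\epsilon$:

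$$T=\inf\{k\ge1:D_k\le\epsilon'\},\qquad n_k\ge\left(\frac{\sigma_ka_k}{\epsilon-\epsilon'}\right)^2. \tag{11}$$

Our proofs never used $\mu_k\ge0$. We may therefore replace $D_k$, $\mu_k$, and $\epsilon$ by $D_k-\epsilon'$, $\mu_k-\epsilon'$, and $\epsilon-\epsilon'$, which leaves $Z_k$ unchanged. Under their respective hypotheses, the coverage conclusions of Theorems 1 and 2 then hold for (11) as $\epsilon\downarrow\epsilon'$.

Morton also proves finite termination, assuming a product formula for the probability of not stopping [4, (17)]. That assumption is unnecessary, because it is enough to examine one late iteration. We recall this device from [1]; here the iteration is selected by the history.

**Theorem 3** *Assume (11) with $0<\epsilon'<\epsilon$. Suppose that $E[e^{\gamma Z_k}\mid\mathcal H_{k-1}]\le M$ for all $k$, with constants $\gamma>0$ and $M<\infty$, and that with probability one a subsequence of $\{\mu_k\}$ tends to zero. Then $P\{T<\infty\}=1$.*

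**Proof**

Fix $K$ and let $\tau$ be the first $k\ge K$ with $\mu_k\le\epsilon'/2$. Then $\tau$ is finite with probability one, and the event $\{\tau=k\}$ is determined by $\mathcal H_{k-1}$. If $T=\infty$, then $D_\tau-\mu_\tau>\epsilon'/2$, so $Z_\tau\ge ca_K$ with $c=\epsilon'/(2(\epsilon-\epsilon'))$. By Markov's inequality,

$$P\{T=\infty\}\le\sum_{k\ge K}E\left[\mathbf 1_{\{\tau=k\}}P\{Z_k\ge ca_K\mid\mathcal H_{k-1}\}\right]\le Me^{-\gamma ca_K}.$$

Let $K\to\infty$. ■

## 3 Application

In [4, §3] the stopping rule is applied to the Pereira–Pinto algorithm for multistage stochastic linear programs on a finite scenario tree with interstage independence. Here $k$ counts stopping tests. The current cuts determine a lower bound and a policy, and $D_k$ is the average cost of that policy over $n_k$ fresh independent paths, minus the lower bound. The test paths are reused to generate cuts, so (6) may fail. Inequality (7) nevertheless settles this case without a CLT.

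**Proposition 4** *Suppose that all subproblems have optimal solutions, that a deterministic solver returns basic primal and dual solutions, that duplicate cuts are discarded, and that $\sigma_k>0$. Under (1), with any $\beta\ge1$ and $p>0$, the coverage tends to one as $\epsilon\downarrow0$. The same holds for the relative precision rule of Remark 2.*

**Proof**

Only finitely many cuts can arise, by a standard backward induction (see Philpott and Guan [9]). The last stage has no cuts. Suppose stage $t+1$ has finitely many possible cuts. The incoming decision enters only the right-hand side, so the stage $t+1$ subproblems have finitely many possible dual feasible regions, and hence finitely many basic dual solutions. A stage $t$ cut is determined by one such solution for each descendant, which completes the induction.

Now proceed forward through the tree. Finitely many incoming decisions and cut sets give finitely many linear programs at each node, and hence finitely many basic primal solutions. The lower bound and the policy therefore range over a finite set that does not depend on $k$ or $\epsilon$.

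Consequently the standardized path costs are bounded in absolute value by a constant $B$. Hoeffding's lemma, applied given the history, yields $Ee^{-\gamma Z_k}\le e^{\gamma^2B^2/2}$ for every $\gamma$, so (2) holds. Also, the positive values of $\mu_k$ and of $\mu_k/\sigma_k$ are bounded below by a constant $\delta>0$. (For a test that is never reached, set $\mu_k=D_k=0$ and $\sigma_k=1$; this does not change $W$.) The finite sum in (7) is thus zero once $\epsilon\le\delta/a_K$. Since $K$ is arbitrary, $P(W)\to0$. ■

## 4 Summary

When the distributions of the gaps do not depend on the interval width, Morton's asymptotic validity theorem follows from a union bound and Markov's inequality, and the limiting coverage is one. The same estimate covers his multistage application when basic solutions are used. Normal approximation has a role only when positive gaps can shrink as fast as the width, and there Morton's calculation still gives the level $1-\alpha$ under (10). These results do not argue for a smaller $\beta$ in practice, since at a given width the bound (7) depends on the unknown probability of small positive gaps.
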